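\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\kde}{\operatorname{\textsc{kde}}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universal Coresets for Kernel Density Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle

\begin{abstract}
We study how far a point set can be compressed for kernel density estimation when neither the kernel nor the bandwidth is known in advance. We show that every finite $P\subset\R^d$ can be replaced by one unweighted set $Q\subset\R^d$ of $O(\eps^{-4/3}\log^6\frac1\eps)$ points whose kernel density estimate has $L_\infty$ error at most $\eps$ simultaneously for every bandwidth and every radial kernel that is positive definite in all dimensions. This covers the Gaussian, Laplace, Mat\'ern and Cauchy kernels. The size does not depend on the dimension, the number of points, or their spread, and $Q$ is found in randomized polynomial time. Subsets of $P$ need $\Omega(1/\eps^2)$ points even for one Gaussian; we pass this barrier by slightly moving the points that we keep.

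The exponent $4/3$ is optimal for each of these kernels on its own, at a fixed bandwidth, even with arbitrary locations and probability weights. So in the worst case, knowing the kernel saves at most a polylogarithmic factor. In each dimension $d$, the optimal size of such a universal coreset is $\min\{\sqrt d/\eps,\eps^{-4/3}\}$ up to a factor $\log^6\frac1\eps$. As an application, the geometric median has strong coresets of $\tilde O(\eps^{-4/3})$ weighted points.
\end{abstract}
\end{titlepage}

\section{Introduction}

A kernel density estimate~\cite{Par62} turns a point set $P\subset\R^d$ into a function by averaging a bump placed at each point. A coreset is a small point set that produces nearly the same function. Phillips and Tai~\cite{PT18} showed that for a fixed characteristic kernel $O(1/\eps^2)$ points give $L_\infty$ error $\eps$ in any dimension, and that for the Gaussian and Laplace kernels, subsets of $P$ cannot do better.

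This answer rests on two conventions. First, the kernel and its bandwidth are fixed before the data is compressed. But an analyst usually picks them by looking at the data, and often wants to compare many scales. Second, the coreset consists of input points, although any other points are just as cheap to evaluate. Dropping the first convention makes the problem harder, and dropping the second makes it easier.

In this paper we drop both and determine the optimal size up to logarithmic factors. One set of about $\eps^{-4/3}$ points serves all radial positive definite kernels at all scales, and each single one of these kernels already requires that many.

\paragraph{Formal definitions.}
Point sets are finite multisets. For a kernel $K$ let $\kde_P(x)=\frac1{|P|}\sum_{p\in P}K(x,p)$. The Gaussian kernel with \emph{scale} $s>0$ is
\[
K_s(x,p)=\exp(-s\norm{x-p}^2).
\]
Let $f$ be continuous with $f(0)=1$ and $f(r)\to0$ as $r\to\infty$. We call $K(x,p)=f(\norm{x-p})$ a \emph{Schoenberg kernel} if it is positive definite on $\R^d$ for every $d$. By Schoenberg's theorem~\cite{Sch38}, these are exactly the mixtures
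\[
K=\int K_s\,d\mu(s),\qquad \mu\text{ a probability measure on }(0,\infty).
\]
(The decay condition only removes an additive constant.) Examples are $f(r)=\exp(-r^a)$ for $0<a\le2$, the Mat\'ern kernels, and $f(r)=(1+r^2)^{-a}$ for $a>0$. The class is closed under changes of bandwidth. Its members need not be Lipschitz, and they may decay arbitrarily slowly.

A set $Q\subset\R^d$ is a \emph{universal $\eps$-coreset} of $P$ if
\[
\norm{\kde_P-\kde_Q}_\infty=\sup_{x\in\R^d}|\kde_P(x)-\kde_Q(x)|\le\eps
\qquad\text{for every Schoenberg kernel.}
\]
It is equivalent to require this for every $K_s$. We do not require $Q\subset P$. Throughout, $0<\eps\le1/2$.

\paragraph{Relationship to the kernel mean.}
The usual route to dimension-free bounds approximates the kernel mean $\hat\mu_P$, the average of the feature vectors of $P$ in the reproducing kernel Hilbert space. As noted in~\cite{PT18}, the two errors are related by
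\[
\tfrac12\norm{\hat\mu_P-\hat\mu_Q}^2\le\norm{\kde_P-\kde_Q}_\infty\le\norm{\hat\mu_P-\hat\mu_Q}.
\]
Free locations do not help with the kernel mean. Since $K\ge0$, any $k$ points have $\norm{\hat\mu_Q}\ge1/\sqrt k$, while $\norm{\hat\mu_P}$ is nearly $0$ for many widely separated points. Any improvement on $1/\eps^2$ therefore has to come from the gap between these two inequalities. They leave room for $L_\infty$ rates between $k^{-1}$ and $k^{-1/2}$, and the true rate turns out to be $k^{-3/4}$, up to logarithms.

\subsection{Known Results on KDE Coresets}

Table~\ref{tbl:compare} lists the closest bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{|r|c|c|l|}
\hline
Paper & Coreset Size & $Q\subset P$ & Kernels\\ \hline
Joshi et al.~\cite{JKPV11} & $d/\eps^2$ & yes & universal\\
\cite{LMST15,PT18} & $1/\eps^2$ & yes & one kernel\\
Phillips and Tai~\cite{PT20} & $\sqrt{d\log(1/\eps)}/\eps$ & yes & one Lipschitz, decaying kernel\\
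Karnin and Liberty~\cite{KL19} & $\sqrt d/\eps$ & yes & one analytic kernel, bounded data\\
Tai~\cite{Tai22} & $1/\eps$ & yes & one Gaussian, $d$ constant\\
Bozzai and Rothvoss~\cite{BR23} & $\sqrt{d\log\log(1/\eps)}/\eps$ & yes & Gaussian or Laplace, bounded data\\
Lower bound~\cite{PT18,PT20} & $\min\{\sqrt d/\eps,1/\eps^2\}$ & yes & one somewhere-steep kernel\\ \hline
\textbf{New Result} & $\min\{\sqrt d/\eps,\eps^{-4/3}\}\log^6\frac1\eps$ & no & universal\\
\textbf{New Lower Bound} & $\min\{\sqrt d/\eps,\eps^{-4/3}\}$ & no & universal\\
\textbf{New Lower Bound} & $\eps^{-4/3}$ & no & any one Schoenberg kernel, $d$ large\\ \hline
\end{tabular}
\caption{Asymptotic sizes for $L_\infty$ error $\eps$ in $\R^d$.\label{tbl:compare}}
\end{table}

\paragraph{Halving approaches.}
These color the points with low discrepancy, discard one color, and repeat~\cite{CM96}. Phillips~\cite{Phi13} did this for kernels by matching nearby points and keeping one point of each pair. Phillips and Tai~\cite{PT20} combined positive definiteness with Banaszczyk's theorem to get discrepancy $O(\sqrt{d\log n})$. Later work reduced the logarithm using power series~\cite{KL19}, or the Gram--Schmidt walk~\cite{BDGL18} and chaining~\cite{Tai22,BR23}; kernel thinning~\cite{DM24} is a related method. We use matchings, power series and the walk in the same spirit. These earlier methods return subsets, so none improves on $1/\eps^2$ once $d\ge1/\eps^2$.

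\paragraph{Sampling and iterative approaches.}
For one kernel, $O(1/\eps^2)$ points can be obtained by random sampling~\cite{LMST15} or by kernel herding~\cite{CWS10,BLO12,PT18}. A sample of size $O(d/\eps^2)$ approximates the mass of every ball and is therefore universal~\cite{JKPV11}. Charikar, Kapralov and Waingarten~\cite{CKW24} use discrepancy across many distance scales to evaluate smooth kernels. Their output is a randomized data structure rather than one small point set.

\paragraph{Points outside the input.}
Optimizing the locations is common in practice, as in reduced set methods~\cite{Bur96}, support points~\cite{MJ18}, and the learned KDE coresets of Alishahi et al.~\cite{AZWYP26}. Shifting a sample to repair its low moments is a classical Monte Carlo device~\cite{Bar95}, and our moves can be seen as a kernelized form of it. We know of no published dimension-free $L_\infty$ guarantee below $1/\eps^2$ for these methods.

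\paragraph{Lower bounds.}
The $\Omega(1/\eps^2)$ bound of~\cite{PT18} takes $P$ to be the vertices of a simplex, and~\cite{PT20} extends it to $\Omega(\sqrt d/\eps)$ for $d\le1/\eps^2$. The simplex argument uses that the centroid of $k$ vertices is about $1/\sqrt k$ away from the centroid of all of them. Once the points may move, a translation removes this obstruction, so a different instance is needed.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, constructs universal $\eps$-coresets of size
\[
O\big(\min\{\sqrt d/\eps,\ \eps^{-4/3}\}\log^6\tfrac1\eps\big).
\]
It follows from a halving step that replaces $n$ points by $n/2$ with unnormalized error $\tilde O(n^{1/4})$ at all scales. We remove a subspace of dimension about $\sqrt n$, after which the directions of the points are well spread. A coloring handles the subspace. Of the remaining error only a low-rank part is large, and we cancel it by rotating the kept points about the subspace.

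The difficulty with many scales is that a move which helps a wide kernel may displace a tight cluster that a narrow kernel can see. In Section~\ref{sec:move} we resolve this by correcting the sums and the differences of matched pairs separately. Each point then moves by only an $\tilde O(n^{-1/4})$ fraction of the distance to its partner, which narrow kernels tolerate. In Section~\ref{sec:universal} we use a greedy matching to remove all dependence on the spread of $P$. We also derive strong coresets of size $\tilde O(\eps^{-4/3})$ for the geometric median (Corollary~\ref{cor:median}), where the known dimension-free bound, attained by subsets, is $\tilde O(1/\eps^2)$~\cite{CSS21}.

In Section~\ref{sec:LB} we prove the matching lower bounds (Theorem~\ref{thm:LB}), using a random half of a product of two simplices. They allow any nonnegative weights that sum to one. They do not cover signed weights, and we leave the logarithmic gap open.

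\section{Halving by Coloring and Moving}
\label{sec:move}

In this section and the next, $n$ is an upper bound on the number of points and exceeds a large absolute constant. We set
\[
L=\ln n,\qquad\lambda=\sqrt n .
\]
All hidden constants are absolute. An estimate holds \emph{with high probability} if its failure probability can be made at most $n^{-c}$, for any constant $c$, by enlarging its hidden constant. We use only polynomially many such estimates. Running times count real arithmetic, including exponentials and eigendecompositions. For a matrix $M$, $\norm M$ is the operator norm and $\row(M)$ is the largest Euclidean norm of a row.

We are given pairs $\{p_i,p_i'\}$, $i\in I$, and replace each by one point $q_i$. The error is
\[
\disc_I(s,x)=\sum_{i\in I}\Big(K_s(x,q_i)-\tfrac12K_s(x,p_i)-\tfrac12K_s(x,p_i')\Big).
\]
The \emph{length} of a pair is $\norm{p_i-p_i'}$. Note that $K_s$ is $\sqrt s$-Lipschitz in each argument.

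\paragraph{Colorings.}
Call a random vector $Y$ \emph{subgaussian} if $\E\exp\ip tY\le\exp(O(\norm t^2))$ for all $t$. Then $|\ip tY|=O(u\norm t)$ with probability at least $1-2e^{-u^2}$.

\begin{lemma}[Gram--Schmidt walk~\cite{BDGL18}]\label{lem:gs}
Given vectors $v_i$ of norm at most $1$, one can sample signs $\chi_i\in\{-1,+1\}$ in polynomial time so that $\sum_i\chi_iv_i$ is subgaussian.
\end{lemma}

\begin{lemma}\label{lem:matrix}
Let $(\chi_i)_{i\in I}$ be subgaussian with $|I|\le n$, and let $X=\operatorname{diag}(\chi)$. For fixed matrices $M,N$ with rows indexed by $I$, and fixed vectors $a_i$, with high probability
\[
\norm{M^TXN}=O(\sqrt L)\big(\norm M\row(N)+\row(M)\norm N\big),
\qquad
\Big\|\sum_i\chi_ia_i\Big\|=O(\sqrt L)\Big(\sum_i\norm{a_i}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Both quantities have the form $\norm{\sum_i\chi_iC_i}$ with each $C_i$ of rank at most one, so we may assume the $C_i$ are at most $n\times n$. Let $\sigma^2=\max\{\norm{\sum C_iC_i^T},\norm{\sum C_i^TC_i}\}$. In both cases $\sigma$ is at most the factor multiplying $O(\sqrt L)$. For independent standard Gaussians $g_i$ we have $\E\norm{\sum g_iC_i}\le\sigma\sqrt{2\ln(2n)}$~\cite[Theorem 4.1.1]{Tro15}. Talagrand's comparison inequality~\cite[Section 8.6]{Ver18} states that for a bounded set $T$, with probability at least $1-2e^{-u^2}$,
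\[
\sup_{t\in T}|\ip t\chi|=O\Big(\E\sup_{t\in T}\ip tg+u\sup_{t\in T}\norm t\Big).
\]
Apply it with $u=O(\sqrt L)$ to $T=\{(y^TC_iz)_i:\norm y,\norm z\le1\}$, whose elements have norm at most $\sigma$.
\end{proof}

\paragraph{Splitting the kernel along a subspace.}
Fix a linear subspace $F\subset\R^d$. Write each point as $p=z_p+\rho_p\theta_p$, where $z_p\in F$, $\rho_p$ is the distance to $F$, and $\theta_p\perp F$ is a unit vector. If $p\in F$ we set $\theta_p=0$. Expanding $\exp(2s\rho_x\rho_p\ip{\theta_x}{\theta_p})$ gives
\begin{equation}\label{eq:split}
K_s(x,p)=A_s(x,p)+\ip{\theta_x}{\theta_p}B_s(x,p),
\end{equation}
where
\[
A_s(x,p)=e^{-s(\norm{z_x-z_p}^2+\rho_x^2+\rho_p^2)},\qquad
B_s(x,p)=A_s(x,p)\sum_{j\ge1}\frac{(2s\rho_x\rho_p)^j}{j!}\ip{\theta_x}{\theta_p}^{j-1}.
\]
Sums and products of positive semidefinite kernels are positive semidefinite. Hence there are feature maps with $A_s(x,p)=\ip{\alpha_s(x)}{\alpha_s(p)}$ and $B_s(x,p)=\ip{\psi_s(x)}{\psi_s(p)}$. Their values have norm at most $1$, since $A_s(p,p)=e^{-2s\rho_p^2}=1-B_s(p,p)$.

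\begin{lemma}\label{lem:split}
(a) For all $p,p'$ we have $\norm{\psi_s(p)-\psi_s(p')}\le2\sqrt s\,\norm{p-p'}$.

(b) If $z_q=z_p$ and $\rho_q=\rho_p=\rho$, then for all $x$ we have $A_s(x,q)=A_s(x,p)$ and
\[
|B_s(x,q)-B_s(x,p)|\le(2s\rho^2+\sqrt s\rho)\,|\ip{\theta_x}{\theta_q-\theta_p}|.
\]
\end{lemma}

\begin{proof}
(a) If $\ip{\theta_p}{\theta_{p'}}\ge0$, then $B_s(p,p')\ge K_s(p,p')-A_s(p,p')$ by \eqref{eq:split}. So
\[
\norm{\psi_s(p)-\psi_s(p')}^2\le2-2K_s(p,p')-\norm{\alpha_s(p)-\alpha_s(p')}^2\le2s\norm{p-p'}^2.
\]
Otherwise $\norm{p-p'}^2\ge\rho_p^2+\rho_{p'}^2$, and the left side is at most $2B_s(p,p)+2B_s(p',p')\le4s(\rho_p^2+\rho_{p'}^2)$.

(b) The first claim is immediate. Let $c=2s\rho_x\rho$. As a function of $\ip{\theta_x}{\theta_p}\in[-1,1]$, $B_s$ has derivative of absolute value at most $A_s\,ce^c\le2s\rho_x\rho\,e^{-s(\rho_x-\rho)^2}$. Now use $\rho_x\le\rho+|\rho_x-\rho|$ and $2ve^{-v^2}\le1$.
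\end{proof}

We say that $F$ \emph{spreads} a point set if $\norm{\sum_p\theta_p\theta_p^T}\le\lambda$. The \emph{level} of a pair $\{p,p'\}$ is the least $r\in\{1,2,4,\dots\}$ with $\rho_p,\rho_{p'}\le r$. The next lemma is the core of the construction.

\begin{lemma}\label{lem:core}
Let $S\subset[n^{-2}/2,\,64L]$ be a set of $O(L^2)$ scales. Consider at most $n/2$ pairs of length at most $2$, all of the same level $r$, whose endpoints have norm at most $n^3$ and are spread by $F$. In randomized polynomial time we can find points $q_i$ such that, with high probability, each $q_i$ is within $O(L/\sqrt\lambda)$ of $p_i$ or $p_i'$, and for all $s\in S$ and $x\in\R^d$,
\[
|\disc_I(s,x)|=O\big(L^{3/2}\sqrt{1+\dim F}+L^2\sqrt\lambda\big).
\]
If $F=\R^d$, the second term can be omitted.
\end{lemma}

\begin{proof}
Call $s\in S$ \emph{coarse} if $s\le10^4L/r^2$, and \emph{fine} otherwise. Let $\alpha$ and $\psi$ be the direct sums of the maps $\alpha_s$ and $\psi_s$ over the coarse scales, divided by $\sqrt{|S|}$. Their values have norm at most $1$. For each coarse $s$ and each $x$ there are vectors $a,b$ with
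\begin{equation}\label{eq:ab}
A_s(x,p)=\ip a{\alpha(p)},\qquad B_s(x,p)=\ip b{\psi(p)},\qquad\norm a,\norm b\le\sqrt{|S|}=O(L).
\end{equation}
We need \eqref{eq:ab} only when $p$ is an endpoint. So we may project onto the span of the endpoints' features, and compute these features from their Gram matrices.

For a function $h$ on the endpoints, write $h_i^\pm=(h(p_i)\pm h(p_i'))/2$. Let $\Theta_\pm$ and $\Psi_\pm$ have rows $\theta_i^\pm$ and $\psi_i^\pm$. All these rows have norm at most $1$. Thus $\norm{\Psi_\pm}\le\sqrt n=\lambda$, and spreading gives $\norm{\Theta_\pm}\le\sqrt\lambda$. For points outside $F$,
\begin{equation}\label{eq:angle}
\norm{\theta_p-\theta_{p'}}\le2\norm{p-p'}/\max\{\rho_p,\rho_{p'}\}.
\end{equation}
If $r\ge8$, every endpoint has $\rho_p\ge r/2-2\ge r/4$. Together with Lemma~\ref{lem:split}(a), this shows that for every $r$,
\begin{equation}\label{eq:diff}
\row(\Theta_-)=O(1/r),\qquad\row(\Psi_-)=O(\sqrt L/r).
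\end{equation}

Let $\Pi_\pm$ be the orthogonal projector onto the eigenvectors of $\Psi_\pm\Psi_\pm^T$ with eigenvalue above $\lambda$, and let $H_\pm=\Psi_\pm-\Pi_\pm\Psi_\pm$. Both $\lambda\Pi_\pm$ and $H_\pm H_\pm^T$ are at most $\Psi_\pm\Psi_\pm^T$ in the semidefinite order. Comparing diagonals, and using the choice of threshold, we get
\begin{equation}\label{eq:proj}
\row(\Pi_\pm)\le\row(\Psi_\pm)/\sqrt\lambda\le1/\sqrt\lambda,\qquad\row(H_\pm)\le1,\qquad\norm{H_\pm}\le\sqrt\lambda.
\end{equation}

\medskip\noindent\emph{The coloring.}
Let $\be_i$ be the standard basis vectors of $\R^I$. Apply Lemma~\ref{lem:gs} to
\[
\tfrac12\big(\be_i,\ \ \alpha_i^-,\ \ \sqrt\lambda\,\Pi_+\be_i\otimes\theta_i^-,\ \ \sqrt\lambda\,\Pi_-\be_i\otimes\theta_i^+\big),
\]
which have norm at most $1$ by \eqref{eq:proj}. Put $X=\operatorname{diag}(\chi)$ and
\[
U=-\Pi_+X\Theta_-,\qquad V=-\Pi_-X\Theta_+,\qquad W=U+XV,
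\]
with rows $u_i,v_i,w_i\perp F$. Then each of $\chi$, $\sum_i\chi_i\alpha_i^-$, $\sqrt\lambda\,U$ and $\sqrt\lambda\,V$ is subgaussian, where matrices carry the Frobenius inner product. With high probability,
\begin{align}
\norm U,\ \norm V&=O(\sqrt L),\label{eq:UV}\\
\norm{H_\pm^TX\Theta_\mp},\ \norm{\Psi_\pm^TX\Pi_\mp}&=O(\sqrt{L\lambda}),\label{eq:cross}\\
\norm{w_i}&=O(\sqrt{L/\lambda})\cdot\min\{1,\sqrt L/r\},\label{eq:w}\\
|\ip{\theta_i^\pm}{u_i}|,\ |\ip{\theta_i^\pm}{v_i}|&=O(\sqrt L/\lambda).\label{eq:tangent}
\end{align}
Here \eqref{eq:UV} and \eqref{eq:cross} follow from the first bound of Lemma~\ref{lem:matrix} and \eqref{eq:proj}. The second bound of that lemma gives $\norm{u_i}=O(\sqrt L)\row(\Pi_+)\row(\Theta_-)$ and $\norm{v_i}=O(\sqrt L)\row(\Pi_-)$, so \eqref{eq:diff} and \eqref{eq:proj} yield \eqref{eq:w}. For \eqref{eq:tangent}, since $U=\Pi_+U$, the number $\ip{\theta_i^\pm}{u_i}$ is the inner product of $U$ with the fixed tensor $\Pi_+\be_i\otimes\theta_i^\pm$, which has norm at most $1/\sqrt\lambda$. The case of $v_i$ is the same.

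\medskip\noindent\emph{The moves.}
Keep $\bar p_i=p_i$ if $\chi_i=1$ and $\bar p_i=p_i'$ otherwise. The directions $\bar\theta_i$ and the features of the kept points are the rows of
\[
\bar\Theta=\Theta_++X\Theta_-,\qquad\bar\Psi=\Psi_++X\Psi_-,
\]
and $\norm{\bar\Theta}\le\sqrt\lambda$, $\norm{\bar\Psi}\le\lambda$. Let $\hat\theta_i=(1+\gamma_i)(\bar\theta_i+w_i)$, where $1+\gamma_i=1/\norm{\bar\theta_i+w_i}$ if $\bar p_i\notin F$, and $\gamma_i=0$ otherwise. We output
\[
q_i=z_{\bar p_i}+\rho_{\bar p_i}\hat\theta_i .
\]
By \eqref{eq:w}, $\norm{q_i-\bar p_i}\le2r\norm{w_i}=O(L/\sqrt\lambda)$, as claimed. By \eqref{eq:w} and \eqref{eq:tangent}, $2\ip{\bar\theta_i}{w_i}+\norm{w_i}^2=O(L/\lambda)$, so $|\gamma_i|=O(L/\lambda)$. The matrix with rows $\hat\theta_i$ is therefore
\[
\hat\Theta=\bar\Theta+W+N,\qquad\text{with }\norm N\le\max_i|\gamma_i|\cdot\norm{\bar\Theta+W}=O(L/\sqrt\lambda).
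\]

\medskip\noindent\emph{Coarse scales.}
By \eqref{eq:split}, \eqref{eq:ab} and Lemma~\ref{lem:split}(b),
\begin{equation}\label{eq:three}
\begin{split}
\disc_I(s,x)={}&\Big\langle a,\sum_i\chi_i\alpha_i^-\Big\rangle
+b^T\big(\bar\Psi^T\hat\Theta-\Psi_+^T\Theta_+-\Psi_-^T\Theta_-\big)\theta_x\\
&+\sum_i\ip{\theta_x}{\hat\theta_i}\big(B_s(x,q_i)-B_s(x,\bar p_i)\big).
\end{split}
\end{equation}
(If $\bar p_i\in F$, then $q_i=\bar p_i$ and $\psi(\bar p_i)=0$, so the value of $\hat\theta_i$ does not matter.)

For the first term we may assume $x\in F$, because $A_s(x,p)=e^{-s\rho_x^2}A_s(z_x,p)$. On $F$ this term is $n\sqrt s$-Lipschitz, and it is $O(1)$ when $\norm x>2n^3$. The remaining ball in $F$ has a $(1/n)$-net of size $n^{O(\dim F)}$. A union bound over the net and over $S$ shows that the first term is $O(L)\sqrt{(1+\dim F)L}$ everywhere, with high probability.

In the second term, substitute the definitions of $\bar\Psi,\bar\Theta,W$ and use that $X^2$ is the identity. The matrix in parentheses equals
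\begin{align*}
&(\Psi_+^TX\Theta_-+\Psi_+^TU)+(\Psi_-^TX\Theta_++\Psi_-^TV)+\Psi_+^TXV+\Psi_-^TXU+\bar\Psi^TN\\
&\qquad=H_+^TX\Theta_-+H_-^TX\Theta_++(\Psi_+^TX\Pi_-)V+(\Psi_-^TX\Pi_+)U+\bar\Psi^TN.
\end{align*}
By \eqref{eq:UV} and \eqref{eq:cross} its norm is $O(L\sqrt\lambda)$. So the second term is $O(L^2\sqrt\lambda)$.

For the third term, $s\rho_{\bar p_i}^2\le sr^2=O(L)$. Lemma~\ref{lem:split}(b) and Cauchy--Schwarz bound it by $O(L)\norm{\hat\Theta}\,\norm{\hat\Theta-\bar\Theta}=O(L^{3/2}\sqrt\lambda)$.

If $F=\R^d$, then $r=1$, all scales are coarse, and only the first term of \eqref{eq:three} is nonzero.

\medskip\noindent\emph{Fine scales.}
These exist only if $r\ge16$, and then $\norm{q_i-\bar p_i}\le1/8\le r/100$. For an endpoint $o$, let $I_o$ consist of the pairs that have an endpoint $p$ within $r/25$ of $o$. By \eqref{eq:angle}, such a $p$ has $\norm{\theta_p-\theta_o}\le8/25$, and hence $\ip{\theta_p}{\theta_o}^2\ge1/2$. Spreading gives $|I_o|\le2\lambda$.

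Let $\phi_s$ be the feature map of $K_s$. By Lemma~\ref{lem:matrix}, with high probability we have, for all $o$, all $s\in S$ and all $x$,
\[
|\disc_{I_o}(s,x)|\le\Big\|\sum_{i\in I_o}\chi_i(\phi_s)_i^-\Big\|+\sqrt s\sum_{i\in I_o}\norm{q_i-\bar p_i}=O(\sqrt{L\lambda})+O(L^{3/2}\sqrt\lambda).
\]
At a fine scale, $K_s\le1/n$ beyond distance $r/100$. So a pair with no endpoint within $r/50$ of $x$ contributes at most $1/n$. Either all pairs are of this kind, or some endpoint $o$ is within $r/50$ of $x$, and then all pairs outside $I_o$ are of this kind. In both cases $|\disc_I(s,x)|=O(L^{3/2}\sqrt\lambda)$.
\end{proof}

\section{One Coreset for All Kernels and Bandwidths}
\label{sec:universal}

We now remove the assumptions of Lemma~\ref{lem:core}. First we construct the subspace and pass from finitely many scales to a polynomial range of them. Let $D=\min\{\sqrt d,n^{1/4}\}$.

\begin{lemma}\label{lem:range}
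Given at most $n/2$ pairs of length at most $1$, in randomized polynomial time we can find points $q_i$ such that, with high probability, each $q_i$ is within $O(Ln^{-1/4})$ of $p_i$ or $p_i'$, and
\[
|\disc_I(s,x)|=O(DL^{7/2})\qquad\text{for all }x\in\R^d\text{ and }s\in[n^{-2},64L].
\]
\end{lemma}

\begin{proof}
Cover $[n^{-2},64L]$ by $O(L)$ intervals $[t,2t]\subset[n^{-2}/2,64L]$. Let $S$ contain the $\lceil L\rceil+1$ Chebyshev points of each interval. For fixed $x$, the function $s\mapsto\disc_I(s,x)$ is entire and bounded by $n$ for $\operatorname{Re}s\ge0$. This half-plane contains the Bernstein ellipse of $[t,2t]$ with parameter $4$. So the Chebyshev interpolant has error $O(n4^{-L})=O(1)$ on $[t,2t]$, and it is at most $O(\log L)$ times its largest absolute value at the nodes~\cite[Theorems 8.2 and 15.2]{Tre13}. It thus suffices to prove the bound $O(DL^3)$ for $s\in S$.

Link two endpoints if their distance is at most $n^2$, and process each connected component separately. A query is within $n^2/2$ of at most one component, and the others contribute $O(1)$ in total because $s\ge n^{-2}/2$. So we may assume there is one component. After a translation, all endpoints have norm at most $n^3$.

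If $d\le\lambda$, let $F=\R^d$. Otherwise start from $F=\{0\}$. As long as some unit vector $v\perp F$ satisfies
\[
\sum_p\frac{n^2\rho_p^2}{1+n^2\rho_p^2}\ip{\theta_p}v^2>\frac\lambda2,
\]
add $v$ to $F$. Since $\ln(1-t)\le-t$, each step lowers the potential $\sum_p\ln(1+n^2\rho_p^2)$ by at least $\lambda/2$. The potential lies in $[0,9nL]$, so we stop with $\dim F\le18\lambda L$. Now replace every endpoint with $\rho_p<1/n$ by $z_p$. This moves endpoints by at most $1/n$ and changes $\disc_I(s,x)$ by $O(\sqrt L)$ for $s\in S$. For the other endpoints the fraction above is at least $1/2$, so $F$ spreads the resulting set.

There are $O(L)$ levels. Apply Lemma~\ref{lem:core} to the pairs of each level. Each application has error $O(DL^2)$.
\end{proof}

The distances within $P$ may span arbitrarily many orders of magnitude. A greedy matching ensures that at any one scale only $O(\log n)$ of them matter.

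\begin{lemma}\label{lem:halve}
Given $P\subset\R^d$ of size $n$, in randomized polynomial time we can find $Q\subset\R^d$ of size $\lceil n/2\rceil$ with the following properties, with probability at least $1-1/n$. The set $Q$ is a universal coreset of $P$ with error $O(DL^{9/2}/n)$, and each of its points is within $O(Ln^{-1/4})\operatorname{diam}(P)$ of $P$.
\end{lemma}

\begin{proof}
Repeatedly pair the two closest unpaired points. Then any two endpoints from different pairs are at least as far apart as the shorter of the two pairs is long. If one point is left over, we put it in $Q$, which affects the normalized error by $O(1/n)$. A pair of length zero is replaced by its common point, with no error. For $\ell\in\{2^j:j\in\mathbb Z\}$, let \emph{class} $\ell$ consist of the pairs with length in $(\ell/2,\ell]$. Apply Lemma~\ref{lem:range} to each nonempty class, with $\ell$ as the unit of length.

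Next we separate the outputs of all classes, one at a time. An output $q_i$ of class $\ell$ is moved to one of the $n$ positions $q_i+j\ell n^{-2}\be_1$, $0\le j<n$, whose distance from all earlier outputs is at least $\ell/(2n^2)$. Such a position exists, since each earlier output excludes at most one. This moves $q_i$ by at most $\ell/n$. It remains within $O(Ln^{-1/4})\ell\le\ell/8$ of an endpoint of its pair.

Fix any $s>0$ and $x$, and divide the classes into four types.
\begin{itemize}
\item $s\ell^2<n^{-2}$. By the Lipschitz bound each pair contributes at most $2\ell\sqrt s\le2/n$. The total over all such classes is $O(1)$.
\item $n^{-2}\le s\ell^2\le64L$. There are $O(L)$ such classes. Each contributes $O(DL^{7/2})$ by Lemma~\ref{lem:range}, plus $O(\sqrt L)$ for the separation step.
\item $64L<s\ell^2\le n^6$. There are $O(L)$ such classes. Within one class, endpoints are more than $\ell/2$ apart and outputs are more than $\ell/4$ apart. So at most one endpoint and one output lie within $\ell/8$ of $x$, and all others have kernel value at most $1/n$. Each class contributes $O(1)$.
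\item $s\ell^2>n^6$. Over all these classes together, the endpoints are at least $n/(2\sqrt s)$ apart, and so are the outputs. All but one of each have kernel value at most $e^{-n^2/16}$. The total is $O(1)$.
\end{itemize}
The unnormalized error is $O(DL^{9/2})$ for every $s$ and $x$. Multiply by $2/n$ and integrate over the mixing measure $\mu$.
\end{proof}

\begin{theorem}\label{thm:main}
Every $P\subset\R^d$ has a universal $\eps$-coreset $Q$ of size
\[
O\big(\min\{\sqrt d/\eps,\ \eps^{-4/3}\}\log^6\tfrac1\eps\big),
\]
with every point of $Q$ within $\operatorname{diam}(P)$ of $P$. A randomized algorithm finds it with probability at least $1-\eps$ in time polynomial in $|P|$ and $d$.
\end{theorem}

\begin{proof}
Let $k=C\min\{\sqrt d/\eps,\eps^{-4/3}\}\ln^6\frac1\eps$ for a large constant $C$. Apply Lemma~\ref{lem:halve} as long as more than $k$ points remain. The sizes decrease geometrically, so the errors sum to $O(\min\{\sqrt d,k^{1/4}\}\,k^{-1}\ln^{9/2}k)$, which is at most $\eps$ for large $C$. The failure probabilities sum to $O(1/k)\le\eps$. The moves, each relative to the current diameter, sum to $O(k^{-1/4}\ln k)$. For large $C$ the diameter therefore never doubles, and no point travels more than $\operatorname{diam}(P)$.
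\end{proof}

Control of all scales also reaches functions that grow with distance. Let $\cost_P(x)=\frac1{|P|}\sum_{p\in P}\norm{x-p}$, and use the weighted mean for a weighted set.

\begin{corollary}\label{cor:median}
For every $P\subset\R^d$ there is a set $Q\subset\R^d$ of $O(\eps^{-4/3}\log^{10}\frac1\eps)$ points, with nonnegative weights summing to one, such that $|\cost_Q(x)-\cost_P(x)|\le\eps\cost_P(x)$ for all $x\in\R^d$.
\end{corollary}

\begin{proof}
Let $c$ minimize $\cost_P$ and let $\Delta=\cost_P(c)$; we may assume $\Delta>0$. Since $\Delta+\norm{x-c}\le3\cost_P(x)$, it suffices to reach error $O(\eps)(\Delta+\norm{x-c})$ and rescale $\eps$. We split $P$ into parts and replace each part by a set of the same total weight. The points within $\eps\Delta$ of $c$ are replaced by $c$. The points farther than $\Delta/\eps$ have weight at most $\eps$. We replace them by one point at their mean distance from $c$, with error at most $2\eps\norm{x-c}$.

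The other points lie in $O(\log\frac1\eps)$ rings $t/2<\norm{p-c}\le t$. Replace the points $P'$ of a ring by a universal $\eta$-coreset $Q'$ from Theorem~\ref{thm:main}, where $\eta=\eps/\log_2^2\frac1\eps$. Fix $x$, and note that $P'$ and $Q'$ lie within $R=3t+\norm{x-c}$ of $x$. Let $g(\tau)=\kde_{P'}(x)-\kde_{Q'}(x)$ for the kernel $K_{\tau/R^2}$. Then $g$ is entire, $g(0)=0$, $|g|\le\eta$ on $[0,\infty)$, and $|g^{(j)}(0)|\le1$ for all $j$. A Taylor polynomial of degree $O(\log\frac1\eta)$ and its derivative approximate $g$ and $g'$ within $\eta$ on $[0,1]$. Markov's inequality for polynomials then gives $|g'|=O(\eta\log^2\frac1\eta)=O(\eps)$ on $[0,1]$. Using $\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\tau v})\tau^{-3/2}d\tau$, we get
\[
|\cost_{Q'}(x)-\cost_{P'}(x)|\le\frac R{2\sqrt\pi}\int_0^\infty|g(\tau)|\,\tau^{-3/2}\,d\tau=O(\eps R).
\]
The weighted sum of $R$ over the rings is at most $6\Delta+\norm{x-c}$.
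\end{proof}

\section{Lower Bound for Every Schoenberg Kernel}
\label{sec:LB}

We now show that no single kernel admits a smaller exponent. Fix a Schoenberg kernel $K=\int K_s\,d\mu(s)$. For a matrix, $\norm\cdot_1$ is the sum of the absolute entries and $\norm\cdot_*$ is the sum of the singular values. The latter is the dual of the operator norm.

\paragraph{Construction.}
We need a $0/1$ matrix that is far from every sparse matrix. The proof is the usual Rademacher bound for the trace norm, as in~\cite{SS05}.

\begin{lemma}\label{lem:rigid}
There is a constant $\beta>0$ such that for every $m$, some $A\in\{0,1\}^{m\times m}$ cannot be written as $G+E+N$ where $G$ has at most $\beta m^2$ nonzero entries, $\norm E_1\le\beta m^2$, and $\norm N_*\le\beta m^{3/2}$.
\end{lemma}

\begin{proof}
Let $\Sigma$ have independent uniform signs as entries, and let $A_{ab}=(1+\Sigma_{ab})/2$. Let $\varphi(t)$ be the point of $[0,1]$ nearest to $t$, and put
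\[
J=\sup_{\norm N_*\le\beta m^{3/2}}\ \sum_{a,b}\Sigma_{ab}\,\varphi(N_{ab}).
\]
Since $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, the contraction inequality~\cite[Theorem 4.12]{LT91} gives $\E J\le2\beta m^{3/2}\,\E\norm\Sigma=O(\beta m^2)$. A decomposition of $A$ implies $\sum|\varphi(N_{ab})-A_{ab}|\le2\beta m^2$, and hence $J\ge\sum A_{ab}-2\beta m^2$. As $\E\sum A_{ab}=m^2/2$, this cannot always hold when $\beta$ is small.
\end{proof}

With this matrix $A$, our instance is
\[
P_m=\{(\be_a,\be_b):A_{ab}=1\}\subset\R^m\times\R^m .
\]

\paragraph{Analysis.}
The points of an accurate $Q$ must lie close to the vertices $(\be_a,\be_b)$ on average. We will show that their displacements can only supply the terms $E$ and $N$ above, so the points themselves must account for the entries of $A$. The next lemma allows queries in one extra dimension; we remove this afterwards.

\begin{lemma}\label{lem:gadget}
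There are $\delta\in(0,1)$ and $m_0$, depending only on $K$, such that the following holds for $m\ge m_0$ and $d\ge2m$. If $Q$ is a nonnegative measure on $\R^d$ of mass at most $4$ that is supported on at most $\delta m^2$ points, then
\[
\sup_{x\in\R^{d+1}}\Big|\int K(x,q)\,dQ(q)-\kde_{P_m}(x)\Big|>\delta m^{-3/2}.
\]
\end{lemma}

\begin{proof}
Suppose the supremum is at most $\eta=\delta m^{-3/2}$. Let $P$ be the uniform probability measure on $P_m$. Write $y,z\in\R^m$ for the first two blocks of coordinates of $q$. Put $\sigma=e^s-1$ and $\omega=\sigma^4e^{-s(\norm q^2+10)}$. For a function $h(s,q)$ define
\[
[h]_Q=\iint h\,\omega\,d\mu(s)\,dQ(q),
\]
define $[h]_P$ likewise, and let $[h]=[h]_Q-[h]_P$.

\medskip\noindent\emph{Tests.}
A \emph{test} is a function $h=\sigma^{-i}s^{-j}e^{\ell s}e^{s\ip uq}$, where $i,j,\ell\ge0$ are integers, $i+j\le4$, $\ell\le2$ and $\norm u\le4$. We claim that $|[h]|\le16\eta$. Since $\sigma/s=\int_0^1e^{st}dt$, we can write
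\[
\sigma^{4-i-j}(\sigma/s)^je^{\ell s}e^{-10s}=\int e^{-s\tau}\,d\pi(\tau)
\]
for a signed measure $\pi$ on $[4,10]$ of total variation at most $16$. The query $x_\tau=(u/2,\sqrt{\tau-\norm u^2/4})\in\R^{d+1}$ has $\norm{x_\tau-q}^2=\norm q^2+\tau-\ip uq$. So $\int h\omega\,d\mu=\int K(x_\tau,q)\,d\pi(\tau)$, which proves the claim.

Let $\xi(t)=(e^{st}-1)/\sigma$, and define $Y,Z\in\R^m$ by $Y_a=\xi(y_a)^2$ and $Z_b=\xi(z_b)^2$. On $P_m$ we have $Y=y$ and $Z=z$. Therefore $[YZ^T]_P=\kappa A/|P_m|$, where $\kappa=\int\sigma^4e^{-12s}d\mu>0$. Expanding $(y-Y)(z-Z)^T$ gives
\begin{equation}\label{eq:identity}
\frac{\kappa}{|P_m|}A=[YZ^T]_Q-[(y-Y)(z-Z)^T]_Q+[yz^T]-[Yz^T]-[yZ^T].
\end{equation}
We bound the terms on the right.

\medskip\noindent\emph{The product of displacements.}
The function $\xi$ is convex, $\tilde\xi(t)=e^s(1-e^{-st})/\sigma$ is concave, and both fix $0$ and $1$. So every real $t$ lies between $\xi(t)$ and $\tilde\xi(t)$, and
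\[
(t-\xi(t)^2)^2\le2(\tilde\xi(t)-\xi(t))^2+2(\xi(t)-\xi(t)^2)^2 .
\]
For $t=y_a$ or $t=z_b$, the right side vanishes on $P_m$ and is a combination of $O(1)$ tests with coefficients $O(1)$. Summing over the coordinates,
\begin{equation}\label{eq:near}
\big[\norm{y-Y}^2+\norm{z-Z}^2\big]_Q=O(m\eta).
\end{equation}
Since $\norm{vw^T}_*=\norm v\norm w$, it follows that $\norm{[(y-Y)(z-Z)^T]_Q}_*=O(m\eta)$.

\medskip\noindent\emph{The term $[yz^T]$.}
Let $\norm B\le1$, let $g$ be uniform on $\{\pm m^{-1/2}\}^m$, and put $t_1=\ip gy$ and $t_2=\ip{B^Tg}z$. Then $y^TBz=m\,\E\,t_1t_2$. The function $\sinh(st_1)\sinh(st_2)/s^2$ is a signed average of four tests, and it differs from $t_1t_2$ by $O(s^2(t_1^4+t_2^4)e^{2s\norm q})$. Moreover $\E(t_1^4+t_2^4)\le6\norm q^4/m^2$, and
\[
\omega\,s^2\norm q^4e^{2s\norm q}\le s^2\norm q^4e^{-s\norm q^2/2}=O(1).
\]
Hence $[y^TBz]=O(m\eta+1/m)$. By duality, $\norm{[yz^T]}_*=O(m\eta+1/m)$.

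\medskip\noindent\emph{The terms $[Yz^T]$ and $[yZ^T]$.}
Let $u_a\in\{\pm m^{-1/2}\}^m$ have the signs of row $a$ of $[Yz^T]$, so that $\norm{[Yz^T]}_1=\sqrt m\,[\sum_aY_a\ip{u_a}z]$. Compare $\sum_aY_a\ip{u_a}z$ with
\[
h=\sum_aY_a\,\frac{e^{s\ip{u_a}z}-1}s .
\]
By convexity $h$ is at least as large everywhere. On $P_m$ it is larger by at most $se^s/m$, and $[se^s]_P=O(1)$. Also $h$ is a combination of $O(m)$ tests with coefficients $O(1)$. Since $Q$ is nonnegative,
\[
\norm{[Yz^T]}_1\le\sqrt m\,\big([h]+O(1/m)\big)=O(m^{3/2}\eta+m^{-1/2}).
\]
The same holds for $[yZ^T]$.

\medskip\noindent\emph{The term $[YZ^T]_Q$.}
Both $\norm Y_1$ and $\norm Z_1$ are at most $(s/\sigma)^2\norm q^2e^{2s\norm q}$. Using $4\norm q\le\norm q^2/2+8$,
\[
\omega\,\norm Y_1\norm Z_1\le s^4\norm q^4e^{-s\norm q^2/2-2s}.
\]
For $R\ge1$ this is $O(1/R)$ whenever $s>R$ or $\norm q>R$. So that region contributes $O(1/R)$ to $[YZ^T]_Q$ in the norm $\norm\cdot_1$.

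Now let $s,\norm q\le R$, so that $\norm Y_1,\norm Z_1\le R^2e^{2R^2}$. For $t\le1/2$ we have $|\xi(t)|\le|t|\le2|t-\xi(t)^2|$. Hence the sum of $Y_aZ_b$ over all $(a,b)$ with $y_a\le1/2$ or $z_b\le1/2$ is at most $4R^2e^{2R^2}(\norm{y-Y}^2+\norm{z-Z}^2)$. By \eqref{eq:near} these entries contribute $O_R(m\eta)$. Each support point with $\norm q\le R$ has at most $16R^4$ other entries $(a,b)$. Thus $[YZ^T]_Q$ is a matrix with at most $16R^4\delta m^2$ nonzero entries, plus a matrix of $\norm\cdot_1$ norm $O(1/R)+O_R(m\eta)$.

\medskip\noindent\emph{Combining the terms.}
Multiply \eqref{eq:identity} by $|P_m|/\kappa\le m^2/\kappa$. We obtain $A=G+E+N$, where $G$ has at most $16R^4\delta m^2$ nonzero entries and
\[
\norm E_1\le\frac{m^2}\kappa\Big(O(1/R+\delta)+O_R(m^{-1/2})\Big),\qquad
\norm N_*\le\frac{m^{3/2}}\kappa\,O(\delta+m^{-1/2}).
\]
Choose $R$ large, then $\delta$ small, then $m_0$ large. This contradicts Lemma~\ref{lem:rigid}.
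\end{proof}

\begin{theorem}\label{thm:LB}
Allow $Q$ to be any subset of $\R^d$ with nonnegative weights that sum to one.

(a) For every Schoenberg kernel there is a set $P$, in dimension $d=O(\eps^{-4/3})$, for which $\norm{\kde_P-\kde_Q}_\infty\le\eps$ forces $|Q|=\Omega(\eps^{-4/3})$. The constants depend only on the kernel.

(b) In every dimension $d$ there is a set $P$ whose universal $\eps$-coresets have size $\Omega(\min\{\sqrt d/\eps,\eps^{-4/3}\})$.
\end{theorem}

\begin{proof}
(a) Let $m=\lfloor(\delta/\eps)^{2/3}\rfloor$. We may assume $m\ge m_0$, since otherwise $\eps=\Omega(1)$. Place $P_m$ in dimension $d=(m+1)^2$. If $|Q|\le\delta m^2$, then $\R^{2m}$ and $Q$ span a proper subspace of $\R^d$. The extra direction in Lemma~\ref{lem:gadget} is then available, and the error exceeds $\delta m^{-3/2}\ge\eps$.

(b) We use only the kernel $K_1$. An extra query coordinate multiplies its error by a factor at most $1$, so Lemma~\ref{lem:gadget} holds with $x\in\R^d$. Let $m=\lfloor\min\{d/2,(\delta/4\eps)^{2/3}\}\rfloor$, and first assume $m\ge m_0$. Let $P$ consist of $T=\lfloor\delta m^{-3/2}/(2\eps)\rfloor\ge2$ translates of $P_m$, with origins at mutual distance at least $\Lambda$. Assign each point of $Q$ to a nearest origin, and let $Q_j$ be the part assigned to origin $j$, with its weights multiplied by $T$.

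As $\Lambda\to\infty$, the measure $Q_j$ approximates the $j$th translate with error at most $T\eps+o(1)$, uniformly in $Q$. Indeed, for a query within $\Lambda/4$ of origin $j$, all other parts of $P$ and $Q$ contribute $o(1)$. Within $\Lambda/4$ of another origin, both estimates are $o(1)$. Everywhere else $\kde_P=o(1)$, and the estimate of $Q_j$ lies between $0$ and $T\kde_Q\le T\eps+o(1)$. For large $\Lambda$ the error is therefore at most $\delta m^{-3/2}$. At least $3T/4$ of the $Q_j$ have mass at most $4$, and each of these has more than $\delta m^2$ points by Lemma~\ref{lem:gadget}. So $|Q|=\Omega(Tm^2)=\Omega(\sqrt m/\eps)$, as claimed.

If $m<m_0$, the claim is only $|Q|=\Omega(1/\eps)$. Use the same argument with $T=\lfloor1/(2\eps)\rfloor$ single points in place of the translates, as in~\cite{Phi13}. No $Q_j$ can then be empty.
\end{proof}

\end{document}
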